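# Computing the answers of initial limit Datalog over automatic preorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit Datalog program defines upward closed subsets of a preorder, whose boundaries are the values the program is meant to compute. Satisfiability is known to be decidable for the higher-order *initial* fragment over many preorders. We ask when the sets themselves can be computed. Fix an automatic preorder and allow all regular relations as constraints. If the preorder has no infinite antichain, then these sets are regular and satisfiability has primitive recursive complexity, even when the preorder is dense. If it also contains no *pyramid*, a descending sequence of ever larger antichains, then automata for the sets can be computed in primitive recursive time. For Presburger-definable preorders, with constraints regular in binary, we prove the converse: either configuration makes the sets uncomputable.

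## I. Introduction

*Limit Datalog* was proposed by Kaminski et al. [2] as a language for data analysis. Each numeric predicate is closed upwards (or downwards), and so stands for one extremal value, such as the length of a shortest path. Over the integers with linear constraints, these values can be computed [2], [3].

Cathcart Burn, Ong, Ramsay and Wagner [1] generalised the language to *initial limit Datalog*. It admits higher-order predicates, and replaces the integers by any preorder $W$ that has a decidable first-order theory in which every upset is definable. They proved satisfiability decidable by searching simultaneously for a model and for a refutation.

Their theorem lets us test whether a predicate holds of a given element. It does not say where the limit lies, since no finite number of such tests need determine it. This suggests a question: *over which preorders can the limits be computed?*

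**Example I.1 (An unattained limit).** Let $W$ be the dyadic rationals, and consider

$$P\,x \leftarrow x=1,\qquad P\,x\leftarrow P\,y\wedge 4x=y+1,\qquad P\,x\leftarrow y\le x\wedge P\,y .$$

These clauses entail $P\,x$ exactly when $x>1/3$. Bottom-up evaluation does not terminate, and the limit is not an element of $W$. There are uncountably many upsets, so [1] does not apply. Nevertheless a finite automaton, reading $x$ in binary, recognises the answer.

**Example I.2 (Priorities).** Suppose a cost consists of a vector in $\mathbb N^2$, ordered componentwise, and an integer. We may compare the vectors first and use the integers to break ties, or the reverse. Both orders satisfy the hypotheses of [1]. We will see that, with regular constraints, the limits are computable for the first order and uncomputable for the second.

### Contributions

We work over a fixed automatic preorder $W$, with arbitrary regular relations as constraints. Automatic structures are among the background theories suggested in [1], and they include linear integer arithmetic. A **pyramid** is an infinite sequence of finite antichains

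$$A_1>A_2>A_3>\cdots,\qquad |A_n|\ge n,$$

in which every element of $A_n$ is strictly above every element of $A_{n+1}$.

*(i) Regular answers and a complexity bound.* If $W$ has no infinite antichain, then every answer is regular and satisfiability is decidable in primitive recursive time (Thm. III.1). Neither well-foundedness nor definability of upsets is assumed.

*(ii) Computable answers.* If $W$ has neither an infinite antichain nor a pyramid, then answers are computable in primitive recursive time (Thm. IV.1). This extends to stratified negation.

*(iii) An exact classification.* For Presburger-definable preorders presented in binary, these conditions are necessary (Thm. V.1). The resulting classification is as follows.

| $W$ contains | Satisfiability | Answers |
|---|---|---|
| an infinite antichain | undecidable | uncomputable |
| a pyramid, but no infinite antichain | primitive recursive | regular, but uncomputable |
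| neither | primitive recursive | computable in primitive recursive time |

### Sketches and cells

Complexity bounds over well-quasi-orders (WQOs) usually come from the lengths of bad sequences. Here bad sequences may be infinite, so we bound a different quantity: the number of elements needed to generate an upset *on all words up to a given length*. In Example I.1 one generator suffices at each length, although it changes with the length.

Once this number is bounded, candidate models can be written as infinite words, which we call *sketches*, and checked by a finite automaton. To bound it, we cover the part of a model not yet generated by *cells*, which fall into finitely many isomorphism classes. We then repeatedly replace a cell by cells of smaller rank. The absence of infinite antichains supplies one rank, and the absence of pyramids supplies a second.

*Outline.* Sec. II fixes notation and reduces to first order. Secs. III and IV prove the positive results, and Sec. V the negative ones. Sec. VI gives examples and Sec. VII discusses related work. Two lemmas are proved in the appendices.

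## II. Technical preliminaries

### A. Preorders

We write $x\parallel y$ if $x$ and $y$ are incomparable, and $x<y$ if $x\le y$ and $y\not\le x$. The upward closure of $A$ is ${\uparrow}A$, and $A$ is an *upset* if $A={\uparrow}A$.

A preorder is **FAC** if all its antichains are finite. A subset is **wide** if it contains arbitrarily large finite antichains. If a finite union is wide, then so is one of its members.

### B. Automatic preorders

Fix an alphabet $\Sigma$ with at least two letters. The convolution $x\otimes y$ reads two words in parallel, padding the shorter with $\#$. A relation on words is *regular* if the convolutions of its tuples form a regular language. Regular relations are effectively closed under first-order definitions [11]. Presburger-definable relations are regular when integers are written in binary.

**Assumption 1.** $W\subseteq\Sigma^*$ is a nonempty regular set and $\le$ is a regular preorder on it.

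We fix a complete deterministic automaton $\mathcal A$ whose state after reading $x\otimes y$ determines which of $x\in W$, $y\in W$, $x\le y$ and $y\le x$ hold. We write $W_\ell$ for the words of $W$ of length at most $\ell$. All complexity bounds are for a fixed $W$.

### C. Initial limit Datalog

We recall the language of [1]. Types are built from $W$, a finite sort $S$ and the type $o$ of propositions. These have order 0, and $\mathrm{order}(\tau\to\rho)=\max(\mathrm{order}(\tau)+1,\mathrm{order}(\rho))$. A type $\tau_1\to\cdots\to\tau_n\to o$ is *initial* if:

- each $\tau_i$ is $W$, $S$ or initial, and at most one is $W$;
- if $\tau_j=W$, then each $\tau_i$ with $i<j$ has smaller order than $\tau_j\to\cdots\to\tau_n\to o$.

Predicate symbols have initial types, and variables have type $W$, $S$ or an initial type. Terms are formed from these by application.

A clause has the form $H\leftarrow B$. Its head is *false* (a goal clause) or a predicate symbol applied to distinct variables (a definite clause). Its body is a conjunction of terms of type $o$ and constraints. A constraint is a relation on $S$ or a regular relation on $W$, the latter given by an automaton.

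A *problem* is a finite set of clauses containing, for each symbol $X$ with an argument of type $W$, the *limit clause*

$$X\,\bar z\,x\,\bar z'\leftarrow y\le x\wedge X\,\bar z\,y\,\bar z' .$$

A *program* is a problem without goal clauses. Models are taken in the standard semantics of higher-order logic. Downward closed predicates are obtained by reversing $\le$.

> **The answer problem.** Given a program $\Gamma$ and a symbol $P:W\to o$, the *answer* $\mathrm{Ans}(\Gamma,P)$ is the set of $w$ such that $P\,w$ holds in every model of $\Gamma$. Answers over $W$ are *computable* if some algorithm, given $\Gamma$ and $P$, returns a finite automaton for this set.

Call a problem *monadic* if all its symbols have type $W\to o$ and all its variables have type $W$. A monadic program has a least model, which interprets each symbol by its answer.

**Lemma II.1.** *A problem $\Gamma$ can be translated, in primitive recursive time, into an equisatisfiable monadic problem $\Gamma^\flat$. If $\Gamma$ is a program then so is $\Gamma^\flat$, and each symbol $P:W\to o$ has the same answer in both.*

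The proof, in App. A, is a monotone variant of the entwined structures of [1].

An *instance* of a monadic clause assigns words of $W$ to its variables so as to satisfy its constraints. An **$\ell$-model** is an interpretation that satisfies all instances whose words lie in $W_\ell$.

## III. Preorders without infinite antichains

**Theorem III.1.** *Let $W$ be an automatic FAC preorder. Then satisfiability of initial limit Datalog over $W$ is decidable in primitive recursive time, and every answer is regular.*

Throughout this section $W$ is FAC. By Lem. II.1 it suffices to treat a monadic problem $\Gamma$, with symbols $P_1,\dots,P_m$.

### A. Sketches

An upset $U$ is **$(k,\ell)$-generated** if $U\cap W_\ell\subseteq{\uparrow}A$ for some $A\subseteq U$ with $|A|\le k$. The words in $A$ may have any length. Note that $U$ and ${\uparrow}A$ then agree on $W_\ell$.

A *track* is a finite or infinite sequence $(a_0,F_0)(a_1,F_1)\cdots$, where $a_p\in\Sigma\cup\{\#\}$ and $F_p$ is a set of states of $\mathcal A$. It *accepts* a word $x_0\cdots x_{p-1}\in W$ if it has a position $p$, and reading $(a_0,x_0)\cdots(a_{p-1},x_{p-1})$ takes $\mathcal A$ into $F_p$.

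For every $y\in W$, some infinite track accepts exactly ${\uparrow}y$. Let the $a_p$ spell $y\#\#\cdots$. Writing $y'$ for $y$ without its first $p$ letters, let $F_p$ contain the states from which $y'\otimes\varepsilon$ leads to a state signifying $\le$. There is also a track that accepts nothing.

A **$k$-sketch** consists of $k$ tracks for each $P_i$, all of the same length, read as one word over the product alphabet. It interprets $P_i$ as the set of words accepted by one of its $k$ tracks.

A sketch of length $\ell+1$ is *valid* if it gives an $\ell$-model, and the empty sketch is valid. Prefixes of valid sketches are valid. An infinite sketch is valid if all its finite prefixes are, that is, if it gives a model.

**Lemma III.2.** *There is a bound $g(k)$, nondecreasing and elementary in $k$ and $|\Gamma|$, such that the following hold.*

1. *If some valid $k$-sketch has length greater than $g(k)$, then $\Gamma$ is satisfiable.*
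2. *The set $J_k(P_i)$ of words of $W$ that lie in $P_i$ under every infinite valid $k$-sketch is regular. An automaton for it is computable in time elementary in $k$ and $|\Gamma|$.*
3. *If $\Gamma$ is a program and all its answers are $(k,\ell)$-generated for every $\ell$, then $\mathrm{Ans}(\Gamma,P_i)=J_k(P_i)$.*

*Proof.* A nondeterministic automaton recognises the invalid finite sketches by guessing a violated instance letter by letter. It runs the automata for the constraints, and one copy of $\mathcal A$ for each pair of a variable and a track. Determinising and complementing gives an automaton $\mathcal V$ of elementary size for the valid sketches. Let $g(k)$ bound its number of states.

(1) The run of $\mathcal V$ on the given sketch visits only accepting states and repeats one. Iterating the loop gives an infinite valid sketch.

(2) Call a state *live* if it starts an infinite path of accepting states. A word $x\in W$ lies outside $J_k(P_i)$ exactly when some sketch of length $|x|+1$ leads to a live state and does not put $x$ in $P_i$. An automaton reading $x$ can guess this sketch.

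(3) Consider the $k$-sketches of length $\ell+1$ that agree with the least model on $W_\ell$. They exist for every $\ell$ and form a finitely branching tree. By König's lemma, some infinite $k$-sketch gives exactly the least model. Every other infinite valid sketch gives a model containing it. ∎

### B. Cells

Let $\mathcal L$ be the Boolean algebra generated by the languages

$$\{v : \mathcal A \text{ goes from } q \text{ to } q' \text{ on } v\otimes\varepsilon\},$$

for states $q,q'$. It is finite, closed under left quotients, and contains $W$.

A **cell** is a set $uL\subseteq W$, given together with its *prefix* $u\in\Sigma^*$ and its language $L\in\mathcal L$. Its *kind* consists of $L$ and the state reached on $u\otimes u$. Cells $uL$ and $\tilde uL$ of the same kind are order-isomorphic, by $uv\mapsto\tilde uv$. Let $r$ be the number of kinds.

**Lemma III.3 (Splitting).** *Let $C=uL$ be a cell, let $y\in C$ and $\ell\ge|y|$, and let $\diamond$ be one of $\parallel$, $\ge$, $\not\ge$. The words of length at least $\ell$ in $\{z\in C: z\diamond y\}$ form a union of cells, one for each prefix $uu'$ of length $\ell$.*

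*Proof.* For the prefix $uu'$, take the language $u'^{-1}L\cap\{v: uu'v\diamond y\}$. Since $uu'v\otimes y=(uu'\otimes y)(v\otimes\varepsilon)$, the second set is in $\mathcal L$ and depends only on the state reached on $uu'\otimes y$. ∎

A *rank* is a map from subsets of $W$ to ordinals that is monotone under inclusion and invariant under order isomorphism. A *refinement step* replaces one member of a finite list of cells by finitely many cells of smaller rank.

Given a nondecreasing function $h$ with $h(k)\ge k$, define

$$H_0=h,\qquad H_{j+1}(k)=H_j^{\,k+1}(k),$$

where superscripts denote iteration. If $h$ is primitive recursive, possibly with parameters, then so is each $H_j$.

**Lemma III.4.** *For any rank, every sequence of refinement steps is finite. If the list has at most $h^t(n)$ cells after $t$ steps, for each $t$, then $h^t(n)\le H_r(n)$ for every $t$ reached.*

*Proof.* Cells have at most $r$ different ranks. Count the cells of each rank, greatest rank first. The resulting vector in $\mathbb N^r$ decreases lexicographically at each step, which gives finiteness.

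For the bound, we prove the following by induction on $j$. If $v_0>\dots>v_T$ lexicographically in $\mathbb N^j$, and the entries of $v_t$ are at most $h^t(n)$, then $h^{T+1}(n)\le H_j(n)$.

For $j=0$ we have $T=0$. For $j+1$, cut the sequence into at most $n+1$ blocks on which the first entry is constant. For a block running from $t$ to $t'-1$, the induction hypothesis gives $h^{t'}(n)\le H_j(h^t(n))$. Composing these inequalities gives the claim. ∎

### C. Bounding the number of generators

The next lemma is a quantitative form of a theorem of Erdős and Tarski [14]. Its bound does not depend on the upsets.

**Lemma III.5.** *Let $U_1,\dots,U_m$ be upsets of $W$.*

1. *Let $g$ be nondecreasing and put $h(k)=k+|\Sigma|^{2g(k)+2}$. For some $k\le H_r(m)$, every $U_i$ is $(k,g(k))$-generated.*
2. *For some $k$, every $U_i$ is $(k,\ell)$-generated for all $\ell$.*

*Proof.* The finite sequences of pairwise incomparable elements of a set $X$ form a well-founded tree, because $W$ is FAC. Take its ordinal height as the rank of $X$. For $y\in X$, the set $\{z\in X:z\parallel y\}$ has smaller rank than $X$.

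For each $i$ we maintain a finite set of generators $G_i\subseteq U_i$, and a list of cells covering $U_i\setminus{\uparrow}G_i$. Initially $G_i$ is empty and the only cell is $W$.

Call a cell $C$ in the $i$th list *unsettled at $\ell$* if the set $Y=U_i\cap C\cap W_\ell$ is nonempty and has no lower bound in $U_i\cap C$. In that case, consider any $z\in (U_i\cap C)\setminus{\uparrow}Y$. It is not a lower bound of $Y$, so $z\parallel y$ for some $y\in Y$. It is not in $Y$, so $|z|>\ell$.

We can therefore add $Y$ to $G_i$ and replace $C$ by the cells that Lem. III.3 gives for the sets $\{z\in C:z\parallel y\}$, $y\in Y$. This is a refinement step and preserves the covering. It adds at most $|\Sigma|^{2\ell+2}$ generators and cells altogether.

If no cell is unsettled at $\ell$, then $G_i$, together with at most one lower bound for each cell, generates $U_i$ on $W_\ell$. So every $U_i$ is $(k,\ell)$-generated, for any $k$ bounding the total number of generators and cells.

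For (1), after $t$ steps put $k_t=h^t(m)$, and refine a cell that is unsettled at $g(k_t)$ if there is one. By induction, $k_t$ bounds the number of generators and cells. By Lem. III.4, applied to the concatenation of the lists, the process stops with $k_t\le H_r(m)$.

For (2), keep refining as long as some cell is unsettled at some $\ell$. This also stops, by Lem. III.4. ∎

**Lemma III.6 (Short refutations).** *There is a nondecreasing primitive recursive function $\Lambda$ such that every monadic problem $\Gamma$ with a $\Lambda(|\Gamma|)$-model is satisfiable.*

*Proof.* Take $g$ from Lem. III.2 and $h$ from Lem. III.5, and choose $\Lambda$ so that $\Lambda(|\Gamma|)\ge g(H_r(m))$. Put $\ell=\Lambda(|\Gamma|)$.

Given an $\ell$-model $(V_i)$, let $U_i={\uparrow}(V_i\cap W_\ell)$. By the limit clauses, $U_i$ agrees with $V_i$ on $W_\ell$. Lem. III.5 gives $k\le H_r(m)$ such that every $U_i$ is $(k,g(k))$-generated.

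The tracks of the generators give a $k$-sketch of length $g(k)+1$ that agrees with $(V_i)$ on $W_{g(k)}$. It is valid because $g(k)\le\ell$. Now apply Lem. III.2(1). ∎

*Proof of Thm. III.1.* By Lem. III.6, $\Gamma$ is satisfiable exactly when its finitely many instances over $W_{\Lambda(|\Gamma|)}$ are propositionally satisfiable. This is a primitive recursive test. Answers are regular by Lem. III.5(2) and Lem. III.2(2),(3). ∎

## IV. Preorders without pyramids

The proof of regularity is not effective, since Lem. III.5(2) gives no bound on $k$. Excluding pyramids provides such a bound for least models.

**Theorem IV.1 (Computability).** *Let $W$ be an automatic preorder with no infinite antichain and no pyramid. Then answers of initial limit Datalog programs over $W$ are computable in primitive recursive time.*

We assume these hypotheses for the rest of the section. First we show that they exclude an apparently weaker configuration.

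**Lemma IV.2.** *There is no infinite sequence of finite antichains $A_1,A_2,\dots$ with $|A_n|\ge n$ and $A_n\cap{\uparrow}A_j=\emptyset$ for all $j<n$.*

*Proof.* Otherwise their union $Z$ is wide, and each of its elements has only finitely many elements of $Z$ above it. While some $y\in Z$ makes $\{z\in Z:z\parallel y\}$ wide, replace $Z$ by that set. The chosen elements form an antichain, so this stops.

Now $Z$ is wide. For each $y\in Z$, the elements of $Z$ that are not strictly below $y$ are either above $y$ or incomparable with it, so they form a set that is not wide. Hence, for every finite $A\subseteq Z$, the elements of $Z$ strictly below all of $A$ form a wide set. We can therefore choose the levels of a pyramid one after another, a contradiction. ∎

For $X\subseteq W$, define its **deep part**

$$E(X)=\{y\in X: X\cap{\uparrow}y\text{ is wide}\}.$$

**Lemma IV.3.**

1. *For every $X$, the set $X\setminus E(X)$ is not wide.*
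2. *There is a rank under which $X\setminus{\uparrow}y$ has smaller rank than $X$ whenever $y\in E(X)$.*

*Proof.* (1) Put $T=X\setminus E(X)$. For every finite $A\subseteq T$, the set $T\cap{\uparrow}A$ is not wide. If $T$ were wide, then every $T\setminus{\uparrow}A$ would be wide too. Choosing each antichain outside the upward closure of the earlier ones would then contradict Lem. IV.2.

(2) Consider the tree of sequences $y_1,y_2,\dots$ with $y_n\in E(X_n)$, where $X_n=X\setminus{\uparrow}\{y_1,\dots,y_{n-1}\}$. Along an infinite branch we could choose antichains $A_n\subseteq X_n\cap{\uparrow}y_n$ of size $n$, contradicting Lem. IV.2. So the tree is well-founded, and we take its height as the rank of $X$.

Enlarging $X$ enlarges the tree, and isomorphic sets have isomorphic trees. The tree of $X\setminus{\uparrow}y$ is the subtree at the node $y$, so it has smaller height. ∎

**Lemma IV.4.** *For a cell $C=uL$ we have $E(C)=uL'$, where $L'$ is a regular language depending only on the kind of $C$.*

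*Proof.* Let $y=uv\in C$, and split $C\cap{\uparrow}y$ at length $|y|$. Up to finitely many words, it is a union of cells with prefixes $uu'$, where $|u'|=|v|$. It is wide exactly when one of these cells is, and whether a cell is wide depends only on its kind.

By the proof of Lem. III.3, the kind at $uu'$ is determined by $u'^{-1}L$ and the states reached on $uu'\otimes uu'$ and $uu'\otimes uv$. Starting from the kind of $C$, a finite automaton can read $v$, check that $v\in L$, guess $u'$ and compute these data. It accepts if the resulting kind is wide. ∎

*Proof of Thm. IV.1.* By Lem. II.1 we may take a monadic program $\Gamma$, with answers $M_1,\dots,M_m$. There are finitely many kinds, so by Lem. IV.3(1) a single constant $c$, depending only on $W$, bounds the size of antichains in $C\setminus E(C)$ for every cell $C$.

*Short witnesses.* Suppose $M_i$ meets $E(C)$, where the prefix of $C$ has length at most $k$. Add to $\Gamma$ the goal

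$$\mathit{false}\leftarrow P_i\,x\wedge x\in E(C).$$

By Lem. IV.4, its constraint has an automaton with $k+O(1)$ states. The resulting problem $\Gamma'$ is unsatisfiable. By Lem. III.6, $(M_1,\dots,M_m)$ is therefore not a $\Lambda(|\Gamma'|)$-model of it, and only the new goal can fail. So $M_i\cap E(C)$ contains a word of length at most $\lambda(k)$, for a bound $\lambda$ that is nondecreasing and primitive recursive in $k$ and $|\Gamma|$.

*Refinement.* As before, maintain finite sets $G_i\subseteq M_i$ and lists of cells covering $M_i\setminus{\uparrow}G_i$, starting from $G_i=\emptyset$ and the cell $W$. Put $h(k)=k+|\Sigma|^{\lambda(k)+2}$. We ensure that, after $t$ steps, $k_t=h^t(m)$ bounds both the total number of generators and cells and the lengths of all prefixes.

Suppose $M_i$ meets $E(C)$ for some cell $C$ in the $i$th list. Put $\ell=\lambda(k_t)$ and choose $y\in M_i\cap E(C)\cap W_\ell$. Add $M_i\cap W_\ell$ to $G_i$, and replace $C$ by the cells obtained by splitting $\{z\in C:z\not\ge y\}$ at $\ell$.

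This preserves the covering and the bounds. It is a refinement step for the rank of Lem. IV.3(2). By Lem. III.4, the process stops with at most $K=H_r(m)$ generators and cells.

*Extracting the answer.* At that point, $M_i\setminus{\uparrow}G_i$ lies in a union of at most $K$ sets of the form $C\setminus E(C)$. Its antichains therefore have size at most $cK$. For any $\ell$, the finite set $(M_i\cap W_\ell)\setminus{\uparrow}G_i$ lies above an antichain of its own minimal elements. So $M_i$ is $((c+1)K,\ell)$-generated for every $\ell$.

By Lem. III.2(3), $M_i=J_{(c+1)K}(P_i)$. The algorithm computes the number $(c+1)K$ and returns the automaton of Lem. III.2(2). It does not need to run the refinement, which serves only to justify the bound. ∎

A *stratified program* is a finite sequence of programs, each of which may use answers of earlier ones, and their complements, as constraints.

**Corollary IV.5.** *Under the hypotheses of Thm. IV.1, answers of stratified programs are regular and computable in primitive recursive time.*

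*Proof.* Apply the theorem to each stratum in turn. Iterating a primitive recursive bound once per stratum gives a primitive recursive bound. ∎

## V. Uncomputability

In this section $W\subseteq\mathbb Z^d$ and $\le$ are Presburger-definable. Elements are written in binary, and constraints are regular relations as before.

**Theorem V.1.** *If such a preorder contains a pyramid or an infinite antichain, then answers over it are not computable, even for monadic programs. If it contains an infinite antichain, then satisfiability is also undecidable.*

The given pyramid or antichain need not be definable. The next lemma, proved in App. B, replaces it by one whose levels are arithmetic progressions.

**Lemma V.2.** *Let $\bowtie$ be $>$ or $\parallel$. Suppose $W$ has antichains $A_n$ with $|A_n|\ge n$, such that $x\bowtie y$ whenever $x\in A_j$, $y\in A_n$ and $j<n$. Then there are an affine map $p:\mathbb Z^2\to\mathbb Z^d$ and a power of two $K\ge2$ such that, for $h,h'\in\{K,K^2,\dots\}$:*

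1. *the points $p(h,i)$, for $0\le i\le h$, lie in $W$ and are pairwise incomparable;*
2. *$p(h,i)\bowtie p(h',j)$ whenever $h<h'$, $0\le i\le h$ and $0\le j\le h'$.*

*Proof of Thm. V.1.* Apply Lem. V.2. In either case we obtain

$$p(h,i)\not\le p(h',j)\quad\text{whenever } h<h'. \tag{$*$}$$

Take a deterministic two-counter machine, started in state $q_0$ with empty counters. Encode counter values $a,b$ after $t$ steps as $i=2^a3^b5^t$. The step relation $(q,i)\to(q',i')$ is then Presburger-definable, and $i$ is unbounded on an infinite run.

Following Mayr [6], we restart the machine with a larger budget whenever it exceeds the current one. Let $\Gamma$ consist of the limit clauses and the following, where $h$ ranges over $K,K^2,\dots$ and $1\le i\le h$:

$$\begin{aligned}
P_{q_0}\,p(K,1)&\leftarrow \mathit{true}\\
P_{q'}\,p(h,i')&\leftarrow P_q\,p(h,i)\wedge (q,i)\to(q',i')\wedge i'\le h\\
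P_{q_0}\,p(Kh,1)&\leftarrow P_q\,p(h,i)\wedge (q,i)\to(q',i')\wedge i'> h.
\end{aligned}$$

The powers of $K$ form a regular set. Quantifying away $h$, $i$ and $i'$ therefore gives monadic clauses with regular constraints. The set $R$ of all the points $p(h,1)$ is also regular.

If the machine does not halt, it exceeds every budget, so $R\subseteq\mathrm{Ans}(\Gamma,P_{q_0})$.

If it halts, choose $h_0\in\{K,K^2,\dots\}$ bounding $i$ throughout the run. Interpret $P_q$ as the upward closure of

$$\{p(h,i):h<h_0\}\ \cup\ \{p(h_0,i):(q,i)\text{ occurs on the run}\}.$$

By $(*)$ and Lem. V.2(1), taking the closure adds no point $p(h,i)$ with $h\ge h_0$. The third clause thus never fires at $h_0$, and this interpretation is a model. It omits $p(Kh_0,1)$.

Hence $R\subseteq\mathrm{Ans}(\Gamma,P_{q_0})$ exactly when the machine does not halt. Inclusion of regular languages is decidable, so answers are not computable.

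Finally, suppose $\bowtie$ is $\parallel$, and add the goal $\mathit{false}\leftarrow P_{q_f}\,x$ for the halting state $q_f$. If the machine halts, the problem is unsatisfiable. Otherwise, interpret $P_q$ as the upward closure of the points $p(h,i)$ with $(q,i)$ on the run. All the points $p(h,i)$ are pairwise incomparable, so this is a model. ∎

The same reduction shows that emptiness of answers is undecidable with two strata: the second stratum selects the elements of $R$ outside the answer for $P_{q_0}$.

*Remark V.3.* Thm. V.1 does not hold for every automatic presentation. Over $(a^*,=)$, regular relations and hence least models are definable in the monadic second-order theory of $(\mathbb N,<)$, so answers are computable.

However, both forbidden configurations have Presburger-definable copies. One is $(\mathbb N,=)$. The other is $\{(n,i):1\le i\le n\}$, with $(n,i)<(n',i')$ exactly when $n>n'$. So Thm. IV.1 cannot be extended to any larger class of automatic preorders that is closed under passing to automatic copies of suborders.

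## VI. Examples

### A. Bounded antichains

A preorder that is not wide has neither an infinite antichain nor a pyramid. Thm. IV.1 therefore covers $\mathbb Z^d$ ordered lexicographically, strings in dictionary order, and the dyadic rationals of Example I.1. The last two have uncountably many upsets.

### B. Tuples of naturals

With upward closed predicates, $\mathbb N^d$ is well-founded and so has no pyramid. With downward closed predicates, as in the integration example of [1], the order is reversed and contains a pyramid once $d\ge2$.

No single primitive recursive bound in Thm. III.1 can serve all $d$. This follows from the encoding of lossy counter machines in [1] and the lower bounds of [10].

### C. Lexicographic products

For partial orders $U$ and $V$, order $U\ltimes V$ by putting $(u,v)\le(u',v')$ if $u<u'$, or if $u=u'$ and $v\le v'$. If $U$ and $V$ are FAC, then so is $U\ltimes V$.

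For a linear order $L$, the product $\mathbb N^d\ltimes L$ has no pyramid. Suppose it had one, and pick an element from each level. Their first components are eventually equal to some $u$. All later levels then lie in the chain $\{u\}\times L$, which is impossible. So answers are computable whenever $L$ is automatic, although the product may be both wide and ill-founded.

By contrast, $\mathbb Z\ltimes\mathbb N^2$ contains the pyramid $A_n=\{(-n,(i,n-i)):0\le i\le n\}$. This establishes the claims of Example I.2.

## VII. Related work and further directions

*Limit Datalog.* Kaminski et al. [2], [3] give sharp complexity results over the integers, including for stratified negation. The general theorem of [1] concerns satisfiability and has no upper complexity bound. Its hypotheses are incomparable with those of Thm. III.1: it admits non-automatic structures, but requires every upset to be definable. Lem. II.1 adapts its model construction, using finite descriptions in the style of intersection types [16] to obtain Horn clauses.

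*Monotone transition systems.* Over a WQO, saturation computes upward closed least fixed points [8], and the lengths of bad sequences give complexity bounds [9]. Lem. III.4 is a standard estimate of this kind. That downward closed least fixed points over $\mathbb N^d$ can be uncomputable goes back to [7] and [6]. What Thm. V.1 adds is that the budget argument applies to every Presburger-definable preorder containing a pyramid.

Blondin, Finkel and McKenzie [5] showed that FAC suffices for deciding coverability, provided ideals can be effectively represented. Their algorithm runs two semi-decision procedures in parallel. For automatic preorders, Lem. III.6 replaces this search by a primitive recursive bound on the words needed in a refutation.

*Automatic structures and arithmetic.* Cutting definable sets into pieces of finitely many isomorphism classes is Delhommé's method [12], which Khoussainov and Minnes applied to well-founded partial orders [13]. App. B classifies sequences of vectors by the growth of linear forms, as in the elimination of Ramsey quantifiers by Bergsträßer et al. [15].

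*Future directions.* The proof of Thm. V.1 uses one constraint beyond Presburger arithmetic, namely the powers of $K$. We do not know whether it can always be avoided. A test case is the positive integers, with $x$ below $y$ when $x=y$ or $x\ge2y$. It would also be interesting to know whether Thm. IV.1 has a counterpart for tree-automatic preorders.

*Conclusion.* Over an automatic preorder, the answers of initial limit Datalog can be computed once two suborders are excluded: the infinite antichain and the pyramid. For Presburger-definable preorders with constraints regular in binary, these are exactly the obstructions, and answers are computable in primitive recursive time whenever they are computable at all.

## Appendix A. Supplementary materials for Sec. II

We use the completeness of resolution [4], in the form stated in [1, Sec. II-C]. A resolution step replaces an atom $X\,\bar M$ in a goal by $B[\bar M/\bar x]$, where $X\,\bar x\leftarrow B$ is a renamed definite clause. If a problem is unsatisfiable, then such steps lead from one of its goals to a *final* goal: one whose constraints are jointly satisfiable and whose other atoms are all headed by variables.

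*Proof of Lem. II.1.*

**Descriptions.** For each initial type $\rho$ we define a finite set $\Phi_\rho$ of *facts*. Let $D_\rho$ be its powerset, and put $D_S=S$ and $D_W=W$:

$$\begin{aligned}
\Phi_o&=\{\star\},\\
\Phi_{\tau\to\rho}&=D_\tau\times\Phi_\rho\qquad(\tau\ne W),\\
\Phi_{W\to\nu}&=\{\top\}\cup\{\langle X,\bar a\rangle : X:\bar\tau\to W\to\nu\text{ is a symbol},\ \bar a\in D_{\bar\tau}\}.
\end{aligned}$$

This is a recursion on order and then size. It is well-founded because, in the last line, initiality makes each $\tau_i$ of smaller order than $W\to\nu$. We abbreviate nested pairs as $(\bar a,\varphi)$.

For each $X:\bar\tau\to W\to\nu$, introduce unary predicates $[X,\bar a,\varphi]$, where $\bar a\in D_{\bar\tau}$ and $\varphi\in\Phi_\nu$. For each symbol $X:\nu$ with no argument of type $W$, introduce nullary predicates $[X,\varphi]$, where $\varphi\in\Phi_\nu$.

An interpretation $I$ of these predicates defines an application on the sets $D_\tau$:

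$$\begin{aligned}
F\cdot s&=\{\varphi:(s,\varphi)\in F\}&&(s\in S),\\
F\cdot A&=\{\varphi:(a,\varphi)\in F\text{ for some }a\subseteq A\}&&(A\text{ a set of facts}),\\
F\cdot w&=\{\varphi:\top\in F,\text{ or }[X,\bar a,\varphi](w)\text{ for some }\langle X,\bar a\rangle\in F\}&&(w\in W).
\end{aligned}$$

For the two sorts of symbol, put respectively $X^I=\{(\bar a,\langle X,\bar a\rangle):\bar a\in D_{\bar\tau}\}$ and $X^I=\{\varphi:[X,\varphi]\text{ holds}\}$. Under a valuation, each term $M$ now has a value $\llbracket M\rrbracket$. An atom is *true* if its value contains $\star$.

**Translation.** Fix values for the variables not of type $W$. By induction on $M$, the statement $\varphi\in\llbracket M\rrbracket$ is then a positive Boolean combination of atoms over the new predicates.

For each clause and each such choice of values, evaluate the constraints on $S$, and replace each body term $M$ by the statement $\star\in\llbracket M\rrbracket$. Replace a head $X\,\bar z\,x\,\bar z'$ by $[X,\bar a,(\bar b,\star)](x)$, where $\bar a,\bar b$ are the values of $\bar z,\bar z'$. Treat heads without an argument of type $W$ likewise.

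Disjunctive normal form turns the result into Horn clauses. We make each nullary predicate unary by giving every occurrence a fresh variable, and add all limit clauses. This is $\Gamma^\flat$. The construction takes time bounded by a tower of exponentials of height polynomial in $|\Gamma|$.

**From $\Gamma^\flat$ to $\Gamma$.** Let $I$ be a model of $\Gamma^\flat$. Every clause of $\Gamma$ is true under every valuation in $D$, since $[X,\bar a,(\bar b,\star)](w)$ implies $\star\in X^I\cdot\bar a\cdot w\cdot\bar b$, and similarly in the nullary case. Evaluation commutes with substitution, so resolution preserves this property.

A final goal does not have the property. To see this, satisfy its constraints and give each relational variable the full set of facts of its type. Applying a full set to any argument yields a full set, so the body is true. By completeness, $\Gamma$ is satisfiable.

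**From $\Gamma$ to $\Gamma^\flat$.** Let $\mathcal B$ be a standard model of $\Gamma$. We define $I$ together with a relation $\models$ between standard values and facts, by the same recursion on types. At $S$ and $W$ the relation is equality, and $f\models A$ means that $f\models\varphi$ for all $\varphi\in A$.

- $f\models\star$ if $f$ is true.
- $f\models(a,\varphi)$ if $f(e)\models\varphi$ for all $e\models a$.
- $f\models\top$ if $f(w)\models\varphi$ for all $w$ and $\varphi$.
- $f\models\langle X,\bar a\rangle$ if $f(w)\models\varphi$ whenever $[X,\bar a,\varphi](w)$ holds.
- $[X,\bar a,\varphi](w)$ holds if $X^{\mathcal B}\,\bar e\,w\models\varphi$ for all $\bar e\models\bar a$.
- $[X,\varphi]$ holds if $X^{\mathcal B}\models\varphi$.

By the limit clauses of $\Gamma$, each unary predicate is an intersection of upsets, and so is an upset. The definitions give $X^{\mathcal B}\models X^I$. They also show that $f\models F$ and $e\models A$ imply $f(e)\models F\cdot A$. Hence related valuations give every term related values. Moreover, constantly true functions satisfy all facts.

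Suppose the body of a translated clause holds under a valuation in $D$. Choose any related standard values for the head variables. Give the other relational variables constantly true values, and keep the values at $S$ and $W$. The original body is then true in $\mathcal B$.

For a goal this is impossible. For a definite clause, the head is true in $\mathcal B$ for every such choice, which is what the translated head asserts. So $I$ is a model of $\Gamma^\flat$.

**Answers.** For $P:W\to o$, identify $P$ with $[P,\star]$. The goal $\mathit{false}\leftarrow x=w\wedge P\,x$ translates to itself, and adding it makes a program unsatisfiable exactly when $w$ is in the answer. Equisatisfiability therefore gives equality of answers. ∎

## Appendix B. Supplementary materials for Sec. V

*Proof of Lem. V.2.* By quantifier elimination, each of $x\in W$, $y\in W$, $x\le y$ and $y\le x$ is a Boolean combination of congruences, with a common modulus $M$, and finitely many *atoms*

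$$\alpha(x)+\beta(y)\ge\kappa,$$

where $\alpha,\beta$ are integer linear forms. For each atom write $\gamma=\alpha+\beta$, and let $\mathcal F$ be the set of all these forms $\alpha,\beta,\gamma$.

All points that we compare will be congruent modulo $M$. The four relations are then determined by the *pattern* of $(x,y)$, meaning the set of atoms it satisfies.

**Step 1: choosing sequences.** For each $n$, classify vectors $x$ by their residue modulo $nM$ and by the values $f(x)$, for $f\in\mathcal F$, truncated to $[-n,n]$. There are finitely many classes, so every sufficiently late antichain has two distinct elements $x_n,y_n$ in one class. Choose these pairs from successively later antichains, and put $v_n=y_n-x_n$.

Pass to a subsequence on which all $x_n$ are congruent modulo $M$, and on which each of the finitely many sequences

$$f(x_n),\qquad f(y_n),\qquad f(v_n),\qquad \alpha(x_n)+\beta(y_n)$$

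is constant or strictly monotone. Two facts follow for each $f\in\mathcal F$.

- By the truncation, $f(x_n)$ and $f(y_n)$ either equal the same constant or tend to the same infinity. Record this by a sign $\sigma(f)\in\{0,+,-\}$.
- Since $f(v_n)$ is a multiple of the original index $n$, it is zero or tends to an infinity. Record this by a sign $\delta(f)$. If $\sigma(f)=0$ then $\delta(f)=0$.

Drop initial terms so that $f(v_n)$ always has sign $\delta(f)$, and renumber. Put $b=x_2-x_1$ and $b'=y_2-y_1$. Then $f(b)$ and $f(b')$ have sign $\sigma(f)$, and $f(b'-b)$ has sign $\delta(f)$.

Define the **local pattern** to contain an atom in exactly the following cases:

- $\sigma(\gamma)=+$;
- $\sigma(\gamma)=0$ and $\delta(\beta)=+$;
- $\sigma(\gamma)=\delta(\beta)=0$ and $\gamma(x_1)\ge\kappa$.

**Step 2: pairs with the local pattern are incomparable elements of $W$.** Choose an integer $Q>|\beta(b'-b)|$ for all atoms. For a large multiple $H$ of $Q$, put

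$$z_j=x_1+Hb+\tfrac{jH}{Q}(b'-b)\quad(0\le j<Q),\qquad z_Q=y_1+Hb'.$$

These points are all congruent to $x_1$ modulo $M$.

We have $(z_0,z_Q)=(x_1,y_1)+H(b,b')$. Each sequence $\alpha(x_n)+\beta(y_n)$ is constant or strictly monotone, so for large $H$ this pair has the eventual pattern of $(x_n,y_n)$. Thus $z_0,z_Q\in W$ and $z_0\parallel z_Q$.

For $j<Q$, an atom's left side at $(z_j,z_{j+1})$ is $\gamma(z_j)+\beta(z_{j+1}-z_j)$. The step $z_{j+1}-z_j$ is $\frac HQ(b'-b)$, plus $v_1$ when $j=Q-1$. There are two cases.

- If $\sigma(\gamma)\ne0$, the coefficient of $H$ in $\gamma(z_j)$ lies between $\gamma(b)$ and $\gamma(b')$, so it has sign $\sigma(\gamma)$ and absolute value at least 1. In the second summand the coefficient of $H$ has absolute value less than 1.
- If $\sigma(\gamma)=0$, then $\gamma(z_j)=\gamma(x_1)$. The second summand is zero when $\delta(\beta)=0$, and otherwise tends to infinity with sign $\delta(\beta)$.

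For large $H$, every consecutive pair therefore has the local pattern. The first and last pairs show that this pattern puts both components in $W$. If it implied $\le$ or $\ge$, transitivity would make $z_0$ and $z_Q$ comparable. So it implies $\parallel$.

**Step 3: the affine map.** Choose an integer $N>|\gamma(x_1)|+|\kappa|$ for all atoms, and put $c=Nv_1$. Choose an integer $N'>2|f(c)|$ for all $f\in\mathcal F$. Define

$$p(h,i)=x_1+hN'b+ic .$$

For $0\le i<j\le h$, an atom's left side at $(p(h,i),p(h,j))$ is

$$\gamma(x_1)+hN'\gamma(b)+i\,\alpha(c)+j\,\beta(c).$$

If $\sigma(\gamma)\ne0$, the last three terms have a sum of sign $\sigma(\gamma)$ and absolute value at least $h$. If $\sigma(\gamma)=0$, the expression equals $\gamma(x_1)+(j-i)\beta(c)$. Here $\beta(c)$ is zero when $\delta(\beta)=0$, and otherwise has sign $\delta(\beta)$ and absolute value at least $N$. So for large $h$ the pair has the local pattern, and Step 2 gives (1).

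For (2), let $0\le i\le h$. If $\sigma(f)=0$ then $f(p(h,i))=f(x_1)$. Otherwise $f(p(h,i))-f(x_1)$ has sign $\sigma(f)$, and absolute value between $h$ and a fixed multiple of $h$.

Hence, when $h$ and $h'/h$ are large enough, an atom at $(p(h,i),p(h',j))$ is decided by $\sigma(\beta)$ if that is nonzero. Failing that, it is decided by $\sigma(\alpha)$ if that is nonzero, and otherwise by whether $\gamma(x_1)\ge\kappa$.

The same rule gives the pattern of $(x_n,x_{n'})$ when $n$ is large and $n'$ is large relative to $n$. Since $x_n\bowtie x_{n'}$, we obtain $p(h,i)\bowtie p(h',j)$. Any sufficiently large power of two $K$ now satisfies both (1) and (2). ∎
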